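# Concentration and Pathwise Near-Optimality of Stochastic Model Predictive Load Control without Valley Filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known concentration bounds for model predictive deferrable load control require that the planned load can always be made perfectly flat. We remove this requirement for the controller that solves the remaining stochastic program exactly in every slot, which agrees with the usual controller when the requirement holds. Each load may have any compact convex set of schedules that deliver its energy.

We prove two results for independent errors that satisfy Talagrand's transportation inequality, such as Gaussian or uniform errors. Fix the error scale and the open-loop gain, and let $T$ be the horizon. First, every 1-Lipschitz statistic of the load profile has Gaussian tails at scale $O(\log T)$. Second, any other real-time controller has probability at most $e^{-x}$ of lowering the realized load variance by more than $O(x\log^2T/T)$. Both logarithmic factors are necessary.

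For arbitrary bounded independent errors we prove a Bernstein bound on the load variance. The two main results extend to multistage stochastic programs with a fixed compact convex feasible set and a strongly convex cost whose gradient is Lipschitz in the noise.

## I. Introduction

Wind and solar power make the net demand on a grid harder to predict. Electric vehicles and other deferrable loads can offset this, because an operator may choose when they draw power. The operator must choose before the uncertainty is resolved, and needs to know how flat the load will be on a bad day as well as on an average one.

This raises two questions. Is the realized performance of a controller close to its mean? And could a controller designed for bad days do substantially better on those days?

### A. Model predictive deferrable load control

Gan et al. [1] proposed a shrinking-horizon model predictive controller and computed its expected load variance. Chen, Gan, Low and Wierman [2] then gave a Bernstein-type tail bound. Both analyses assume *valley filling*: in every slot, the remaining load can be planned to be exactly flat. The closed loop is then linear. Chen et al. identified this assumption as their main limitation, and suggested carrying the distributional analysis to more general control problems.

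Once deadlines and rate limits bind, the closed loop is nonlinear, and the available tools need additional structure.

- Regret bounds for constrained model predictive control rely on decaying perturbation bounds and small prediction errors [3].
- The concentration result of [4] concerns an averaging algorithm for online optimization with switching costs.
- Tail bounds for finite Markov decision processes depend on the span of the value function [5]. Variance bounds are known for a special class of such processes [6].
- Transportation inequalities for trajectories are usually derived from contraction or from Lipschitz dependence on the noise [7], [8].

Comparisons between controllers on the same realization are known for log-optimal investment [9], and asymptotically for unconstrained linear-quadratic control [10] and ergodic decision problems [11]. We know of no finite-horizon bound like ours under general convex constraints.

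### B. Contributions of this paper

*We answer both questions, without valley filling, for the controller that minimizes the expected load variance.* The bounds depend on the constraints only through an open-loop gain $L$ and the logarithm of a window length $W\le T$.

The key step is a worst-case bound (Theorem 1). If the errors are modified causally, then the load moves, in root mean square, by at most $(3+\lceil\log_2W\rceil)L$ times the size of the modification. The controller's regret is quadratic in that size.

For independent errors satisfying Talagrand's inequality, this gives Gaussian concentration of the whole load profile (Theorem 2). It also shows that this one controller is nearly optimal at every risk level (Theorem 5). For bounded independent errors we obtain analogues of both theorems of [2] (Theorems 3 and 4). Proposition 3 shows that the logarithm is necessary, and Theorem 6 treats general strongly convex costs.

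The distributional results concern exact stochastic model predictive control. They do not cover its certainty-equivalent approximation when valley filling fails, and we make no claim about computational cost.

Several ideas in the proofs are borrowed. The passage from couplings to concentration is due to Marton [12] and Talagrand [13]; see also [14], and [15] for its causal formulation. The dyadic decomposition is the Rademacher–Menshov device, also used for triangular truncation [16]. The constant 2 in Theorem 1 has linear antecedents in [17], [18]. Stability of optimal *values* under adapted perturbations is studied in [19], [20]. The new ingredient is the bound on the constrained optimal *policy* and its regret.

## II. Model

Time is divided into slots $t\in[T]:=\{1,\dots,T\}$. Let $|\cdot|$ be the Euclidean norm and $\Pi:=I-\mathbf 1\mathbf 1^\top/T$. The load variance of an aggregate load $d\in\mathbb R^T$ is
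$$V:=\frac1T|\Pi d|^2 .$$
The aggregate load has the form
$$d=\bar b+\sum_i p_i+\sum_{n=1}^N w_nu_n, \tag{1}$$
where $\bar b$ is the expected baseload.

The $p_i\in\mathbb R^T$ are the schedules of loads known in advance. Jointly they lie in a nonempty compact convex set $U_0$ on which their total energy is constant. This allows deadlines, rate limits, storage limits, and limits shared among these loads.

The remaining terms are *sources* of uncertainty. Source $n$ reveals its size $w_n\in\mathbb R$ in slot $t_n$, where $t_1\le\dots\le t_N$. Its profile per unit size, $u_n$, lies in a nonempty compact convex set $U_n\subset\mathbb R^T$. All elements of $U_n$ vanish before $t_n$ and have the same sum $s_n$. A size vector is *admissible* if $w_n\ge0$ whenever $U_n$ has more than one element.

Both kinds of uncertainty in [1], [2] are sources.

- A baseload error $e(t)$ passing through a causal filter $f$ has $w_n=e(t)$ and $U_n=\{f(\cdot-t)\}$.
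- A class of identical deferrable loads arriving in slot $t_n$ has $w_n$ equal to its total energy request. The set $U_n$ encodes its deadline and its rate limits per unit of energy.

The sizes are independent and admissible, with laws $P_n$ of finite variance. Let $P$ be their product, and let $w(t)$ list the sizes revealed in slot $t$. Write $u=(p,u_1,\dots,u_N)\in K:=U_0\times\dots\times U_N$, and let $u(t)$ list its slot-$t$ entries. A *real-time controller* chooses $u\in K$ with $u(t)$ a Borel function of $w(1),\dots,w(t)$.

Two parameters enter the bounds. The *window* $W\le T$ is the least positive integer such that, for each $n$, all elements of $U_n$ vanish after slot $t_n+W-1$. The *open-loop gain*, assumed positive, is
$$L:=\max_{u_n\in U_n}\big\|[u_1\ \cdots\ u_N]\big\|_{\rm op}.$$
It is the largest sensitivity of the load to $w$ under a schedule fixed in advance. Set
$$m:=\lceil\log_2W\rceil,\qquad \Lambda:=(m+3)L .$$

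For baseload errors alone, $L\le\sum_{t<T}|f(t)|$. For arrivals alone, suppose one class arrives per slot and needs at least $W_0$ slots at full rate. Bounding row and column sums gives $L^2\le W/W_0$. When both are present, the bounds on $L^2$ add.

## III. Stochastic model predictive load control

Let $d(u,w)$ denote (1). Put $\psi_T(u,w):=\frac12|\Pi d(u,w)|^2$ for $u\in K$, and $\psi_T:=\infty$ otherwise. Define recursively
$$\psi_{t-1}(u_{<t},w_{<t}):=\mathbb E_{w(t)}\min_{u(t)}\psi_t(u_{\le t},w_{\le t}).$$

**Algorithm 1.** In each slot $t=1,\dots,T$:

1. Observe $w(t)$.
2. Implement a minimizer $u(t)$ of $\psi_t(u_{<t},\,\cdot\,,w_{\le t})$.

By compactness and Fatou's lemma, each $\psi_t$ is lower semicontinuous, so Borel minimizers exist [21, Prop. 7.33]. Fix any such choice. The algorithm is then defined and feasible for every admissible $w$, even outside the support of $P$. Write $d(w)$ and $V(w)$ for its load and load variance.

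The total energy $\mathbf 1^\top d$ does not depend on $u$. Hence replacing $\Pi$ by $I$ in $\psi_T$ leaves the minimizers unchanged.

**Proposition 1.** *If the algorithm of [1], [2] almost surely finds a valley-filling schedule in every slot, then its aggregate load almost surely equals that of Algorithm 1.*

Our setting therefore includes the closed loop analyzed in [2]. All proofs are in the appendix.

## IV. Performance analysis

### A. The valley-filling case (previous work)

For comparison, we recall the bound stated by Chen et al. It is not used in our proofs.

**Proposition 2 ([2]).** *Suppose valley filling holds in every slot and the errors deviate from their means by at most $\epsilon$. Then*
$$\mathbb P(V-\mathbb EV>x)\le\exp\left(\frac{-x^2}{16\epsilon^2\lambda_1(2\mathbb EV+x)}\right),$$
*where $\lambda_1\ge\ln T/T$ is an explicit function of $f$ and $T$.*

The argument treats $V$ as an explicit quadratic form in the errors. No such formula is available when constraints bind.

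### B. Worst-case analysis

We let an adversary modify the errors as they arrive.

**Definition 1.** An *adapted perturbation* consists of a filtration $(\mathcal G_t)_{t=0}^T$ and two adapted, admissible, square-integrable size vectors $w,w'$, such that $w\sim P$ and each $w(t)$ is independent of $\mathcal G_{t-1}$. A *rival* is any adapted $K$-valued process $\tilde u$.

The modified sizes $w'$ may be biased and dependent. A rival may know how they are generated, whereas Algorithm 1 continues to use $P$.

**Theorem 1.** *For every adapted perturbation,*
$$\mathbb E|d(w')-d(w)|^2\le\Lambda^2\,\mathbb E|w'-w|^2. \tag{2}$$
*If $\tilde V$ is the load variance of any rival facing $w'$, then*
$$\mathbb E[V(w')-\tilde V]\le\frac{\Lambda^2}{T}\,\mathbb E|w'-w|^2. \tag{3}$$
*When $W=1$, $\Lambda$ can be replaced by $2L$.*

The constant 2 is sharp in (2). Take $\bar b=0$, $f$ the unit impulse, $P$ the point mass at zero, and a large battery with zero net energy. Then $L=W=1$, and for small $w'$ the load is
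$$d(t)=\sum_{\tau\le t}\frac{w'(\tau)}{T-\tau+1}. \tag{4}$$
After time reversal this is the transpose of the Cesàro matrix. Its norm tends to 2, the sharp constant in Hardy's inequality.

When $P$ is the point mass at a forecast $\bar w$, Algorithm 1 is certainty-equivalent control, with future arrivals keeping their own constraints. A deterministic $w'$ then gives the following bound.

**Corollary 1.** *For every admissible $w'$, the load variance of this certainty-equivalent controller exceeds the offline optimum by at most $\Lambda^2|w'-\bar w|^2/T$.*

## V. Distributional analysis

Conditioning the errors on an event can be simulated by an adapted perturbation. Its size depends only on the probability of the event. This is how Theorem 1 yields tail bounds.

### A. Concentration bounds

**Definition 2.** A law $\nu$ on a Euclidean space satisfies *Talagrand's inequality* $\mathrm T_2(c)$ if $\mathcal W_2^2(\nu',\nu)\le2c\,\mathrm{KL}(\nu'\|\nu)$ for all laws $\nu'$. Here $\mathcal W_2$ is the quadratic Wasserstein distance.

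A Gaussian of variance $c$ satisfies $\mathrm T_2(c)$ [13]. So does every $\sqrt c$-Lipschitz image of a standard Gaussian, which covers uniform and truncated Gaussian laws.

**Theorem 2.** *If every $P_n$ satisfies $\mathrm T_2(c)$, then the law of $d(w)$ satisfies $\mathrm T_2(c\Lambda^2)$. In particular, for every 1-Lipschitz $\Phi:\mathbb R^T\to\mathbb R$ and $x>0$,*
$$\mathbb P\big(\Phi(d)-\mathbb E\Phi(d)\ge x\big)\le\exp\left(-\frac{x^2}{2c\Lambda^2}\right).$$

This applies to $\sqrt{TV}$, to the peak load, and to every point of the load-duration curve. A transportation hypothesis is unavoidable, since $d=w$ is an instance of the model. For $V$ itself, bounded errors suffice.

**Theorem 3.** *Suppose each $w_n$ lies in an interval of length $2\epsilon$. Then, for $x>0$,*
$$\mathbb P\left(V-\mathbb EV>16\epsilon L\sqrt{\frac{x\,\mathbb EV}{T}}+\frac{80\epsilon^2\Lambda^2x}{T}\right)\le e^{-x},$$
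$$\mathbb P\left(\mathbb EV-V>\epsilon L\sqrt{\frac{32x\,\mathbb EV}{T}}\right)\le e^{-x}.$$

The upper tail has the Bernstein form of Proposition 2, with $\Lambda^2/T$ in the role of $\lambda_1$. If the sources are baseload errors with $f(t)=O(t^{-1/2-a})$ for some $a>0$, then $\Lambda^2/T\to0$. This is the decay condition used in [1], [2].

### B. Bounds on the variance

The variance of $V$ needs no logarithmic factor.

**Theorem 4.** *Under the assumption of Theorem 3,*
$$\operatorname{var}(V)\le\frac{16\epsilon^2L^2}{T}\,\mathbb EV .$$

**Example 1.** Consider the setting of [2] with valley filling and exact baseload predictions. Up to a constant, the load is (4) applied to the centered arrivals. It is therefore also the load of a large-battery instance with $L=W=1$. Theorem 4 improves the variance bound of [2] in this case by a factor of at least $\ln T$.

### C. Comparison with other controllers

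Algorithm 1 is designed only to minimize a mean. The next theorem shows that little is gained by designing for the tail. Let $V_\eta$ denote the $\eta$-quantile of $V$, and let
$$\mathrm{CVaR}_\eta(V):=\sup\{\mathbb E_QV:\ dQ/dP\le1/(1-\eta)\}.$$

**Theorem 5.** *Suppose every $P_n$ satisfies $\mathrm T_2(c)$, and put $R:=2c\Lambda^2/T$. Let $\tilde V$ be the load variance of any real-time controller on the same realization $w$. Then*
$$\mathbb E\exp\left(\frac{V-\tilde V}{R}\right)\le1 .$$
*Moreover, for $x>0$ and $0<\eta<\eta+\delta<1$,*
$$\mathbb P(V-\tilde V\ge Rx)\le e^{-x},\qquad V_\eta\le\tilde V_{\eta+\delta}+R\ln\frac1\delta,$$
$$\mathrm{CVaR}_\eta(V)\le\mathrm{CVaR}_\eta(\tilde V)+R\ln\frac1{1-\eta}.$$

For fixed $c$, $L$ and $W$, the possible gain is of order $1/T$. The fluctuations of $V$ can be of order $1/\sqrt T$, for instance when $d=w$ is Gaussian. Theorem 5 thus works at a much finer scale than a comparison of two tail bounds would.

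### D. A case study

The logarithms already appear with baseload errors and loads that can each use two slots.

**Proposition 3.** *For every even $T\ge6$ there is an instance with errors uniform on $[-1,1]$, and with $L$ bounded by an absolute constant, in which:*

1. *some 1-Lipschitz $\Phi$ satisfies $\mathbb P\big(\Phi(d)-\mathbb E\Phi(d)\ge\frac17\ln\frac T4\big)\ge\frac3{32}$;*
2. *some real-time controller satisfies $\mathbb P\big(V-\tilde V\ge\frac1{48T}\ln^2\frac T4\big)\ge\frac3{32}$.*

Thus $\Lambda$ cannot be replaced by $o(L\log T)$ in Theorem 2 or Theorem 5.

### E. Beyond load control

Keep the independent noise $w$, now without sign restrictions. Let $K$ be any nonempty compact convex set of finite-dimensional decision sequences. Let $\varphi:K\times\mathbb R^N\to[0,\infty)$ be continuous, with at most quadratic growth in $w$. Suppose that $\varphi$ is $\mu$-strongly convex in $u$, and that
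$$|\varphi(u,w)-\varphi(u',w)-\varphi(u,w')+\varphi(u',w')|\le L|u-u'|\,|w-w'|. \tag{5}$$
Condition (5) holds if $\nabla_u\varphi$ is $L$-Lipschitz in $w$. Let $u^*(w)$ be the decisions of Algorithm 1 with $\psi_T=\varphi$ on $K$, and put
$$\Lambda_*:=\left(2+\tfrac12\lceil\log_2T\rceil\right)L/\mu .$$

**Theorem 6.** *For every adapted perturbation and every rival $\tilde u$,*
$$\mathbb E|u^*(w')-u^*(w)|^2\le\Lambda_*^2\,\mathbb E|w'-w|^2,$$
$$\mathbb E[\varphi(u^*(w'),w')-\varphi(\tilde u,w')]\le\tfrac12\mu\Lambda_*^2\,\mathbb E|w'-w|^2 .$$
*If every $P_n$ satisfies $\mathrm T_2(c)$, then the law of $u^*(w)$ satisfies $\mathrm T_2(c\Lambda_*^2)$, and every real-time controller $\tilde u$ satisfies*
$$\mathbb E\exp\left(\frac{\varphi(u^*,w)-\varphi(\tilde u,w)}{\mu c\Lambda_*^2}\right)\le1 .$$

The offline solution is $(L/\mu)$-Lipschitz in $w$, so causality costs at most a factor $O(\log T)$ over the offline concentration bound. The instance of Proposition 3, with $\varphi=\frac12|d|^2$, shows that this order is attained.

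The policy itself need not have a comparable Lipschitz constant. Take scalar standard Gaussian $w(t)$, $K=[-1,1]^T$ and $\varphi=\frac12|u-g(w)|^2$, where $g_T=0$ and
$$g_t(w)=\sin w(1)\,\Big(\prod_{\tau=2}^t\cos w(\tau)\Big)\,|\sin w(t+1)|,\qquad t<T.$$
Up to signs these are spherical coordinates, so $g$ is 1-Lipschitz and $L=\mu=1$. The policy is $u^*(t)=\mathbb E[g_t\mid w_{\le t}]$. Its derivative in $w(1)$ at $w=0$ has norm $\sqrt{T-1}\;\mathbb E|\sin w(1)|$. Concentration for Lipschitz functions would therefore give the scale $\sqrt T$, where Theorem 6 gives $\log T$.

## VI. Conclusion

Valley filling is not needed for a distributional analysis of exact stochastic model predictive load control. With bounded independent errors, the load variance obeys a Bernstein bound. With independent errors satisfying Talagrand's inequality, the whole profile concentrates and the controller is nearly optimal at every risk level.

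Two limitations remain. The stochastic program can be expensive to solve, and it would be useful to know which efficient approximations keep these exponential bounds. Also, the model excludes hard limits that couple randomly sized arrivals to other loads, such as a cap on the total load.

## Appendix

For random vectors, write $\langle X,Y\rangle:=\mathbb E[X\cdot Y]$ and $\|X\|^2:=\langle X,X\rangle$.

### A. Proof of Proposition 1

Under valley filling, the load $d$ of [1], [2] satisfies
$$(T-t+1)\,d(t)=\mathbb E\Big[\sum_{\tau\ge t}d(\tau)\,\Big|\,w_{\le t}\Big].$$
Comparing slots $t$ and $t+1$ shows that $d$ is a martingale. The load $\tilde d$ of any real-time controller is adapted and has the same total, so
$$\langle d,\tilde d-d\rangle=\mathbb E\big[d(T)\,\mathbf 1^\top(\tilde d-d)\big]=0.$$
Hence $\|\tilde d\|^2=\|d\|^2+\|\tilde d-d\|^2$. Algorithm 1 minimizes $\|\tilde d\|^2$ by Lemma 1 below with $j=0$, so its load is $d$. ∎

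### B. Proof of Theorem 1

Let $h:=w'-w$. Let $w^k$ agree with $w'$ in slots $t\le k$ and with $w$ afterwards, so that $w^0=w$ and $w^k=w'$ for $k\ge T$. Let $u^k$ be the decisions of Algorithm 1 on $w^k$. By causality, $u^j$ and $u^k$ agree through slot $\min(j,k)$.

Fix $\Gamma\in\{I,\Pi\}$ and put $y^k:=\Gamma d(w^k)$. The case $\Gamma=\Pi$ is needed in Appendix D.

**Lemma 1.** *For $0\le j\le T$, the process $u^j$ minimizes $\|\Gamma d(\tilde u,w^j)\|^2$ over the rivals $\tilde u$ that agree with $u^j$ before slot $j$.*

*Proof.* The two choices of $\Gamma$ differ by a term independent of $\tilde u$, so take $\Gamma=\Pi$. For $t>j$, the vector $w^j(t)=w(t)$ is independent of $\mathcal G_{t-1}$. Therefore
$$\mathbb E\psi_t(\tilde u_{\le t},w^j_{\le t})\ge\mathbb E\psi_{t-1}(\tilde u_{<t},w^j_{<t}),$$
with equality for $\tilde u=u^j$. Chain these inequalities down to $\psi_j$. If $j\ge1$, then $u^j(j)$ minimizes $\psi_j$ given the common past. If $j=0$, then $\psi_0$ is a constant. ∎

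Next we assign a price to each source. Let $\mathcal U_n$ be the set of adapted $U_n$-valued processes. For a square-integrable random $y\in\mathbb R^T$, define
$$\pi_n(y):=\operatorname*{ess\,inf}_{v\in\mathcal U_n}\mathbb E[y\cdot v\mid\mathcal G_{t_n}],\qquad \pi^k:=\big(\pi_n(y^k)\big)_{n\le N}.$$
Prices have three properties.

First, $\pi(0)=0$ and
$$\|\pi(y)-\pi(y')\|\le L\|y-y'\|. \tag{6}$$
Indeed, let $\rho_n(x):=\max_{v\in U_n}|x\cdot v|$. Then $|\pi_n(y)-\pi_n(y')|\le\mathbb E[\rho_n(y-y')\mid\mathcal G_{t_n}]$, and $\sum_n\rho_n(x)^2\le L^2|x|^2$ by the definition of $L$. Jensen's inequality gives (6).

Second, for every admissible, square-integrable, $\mathcal G_{t_n}$-measurable size $z_n$,
$$\inf_{v\in\mathcal U_n}\mathbb E[z_n\,y\cdot v]=\mathbb E[z_n\pi_n(y)]. \tag{7}$$
This is immediate if $U_n$ is a singleton. Otherwise $z_n\ge0$. Elements of $\mathcal U_n$ vanish before $t_n$, so they can be pasted together along events of $\mathcal G_{t_n}$. The essential infimum is therefore the limit of a decreasing sequence, and (7) follows by dominated convergence.

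Third, $\pi_n(y)$ depends only on $y(t_n),\dots,y(t_n+W-1)$.

**Lemma 2.** *Let $z$ be an adapted, admissible, square-integrable size vector and $\tilde u$ a rival. Suppose $(\tilde u,z)$ agrees with $(u^j,w^j)$ before slot $j$. Then $\tilde y:=\Gamma d(\tilde u,z)$ satisfies*
$$\|\tilde y\|^2\ge\|y^j\|^2+2\langle z-w^j,\pi^j\rangle+\|\tilde y-y^j\|^2 .$$

*Proof.* The rivals in Lemma 1 form a product of convex sets. Since $\Gamma y^j=y^j$, first-order optimality in each factor gives
$$\Big\langle y^j,\sum_i(\tilde p_i-p^j_i)\Big\rangle\ge0,\qquad \mathbb E\big[w^j_n\,y^j\cdot(v-u^j_n)\big]\ge0,$$
for every $v\in\mathcal U_n$ that agrees with $u_n^j$ before slot $j$. We claim that
$$\langle y^j,z_n\tilde u_n-w_n^ju_n^j\rangle\ge\mathbb E[(z_n-w_n^j)\pi_n^j].$$

If $t_n<j$, then $z_n=w_n^j$, and we take $v=\tilde u_n$. If $t_n\ge j$, then every $v\in\mathcal U_n$ is allowed. In that case (7) gives $\langle y^j,w^j_nu^j_n\rangle=\mathbb E[w_n^j\pi_n^j]$ and $\langle y^j,z_n\tilde u_n\rangle\ge\mathbb E[z_n\pi^j_n]$.

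Summing gives $\langle y^j,\tilde y-y^j\rangle\ge\langle z-w^j,\pi^j\rangle$. Expanding $\|\tilde y\|^2$ around $y^j$ finishes the proof. ∎

Put $\hat\pi_n:=\pi_n^{t_n}$. For an interval of slots $J=(j,k]$, let $D_J:=\|y^k-y^j\|$, and let $h_J$ keep only the coordinates of $h$ with $t_n\in J$. Then
$$2\langle h_J,\pi^j\rangle+D_J^2\ \le\ \|y^k\|^2-\|y^j\|^2\ \le\ 2\langle h_J,\hat\pi\rangle. \tag{8}$$
The left inequality is Lemma 2 applied to $(u^k,w^k)$. For the right one, apply Lemma 2 at index $i$ to $(u^{i-1},w^{i-1})$, and sum over $i\in J$.

*Proof of Theorem 1.* Take $\Gamma=I$, and define $B_J:=2\langle h_J,\hat\pi-\pi^k\rangle$. By (8) and (6),
$$D_J^2\le2\langle h_J,\hat\pi-\pi^j\rangle\le B_J+2L\|h_J\|D_J. \tag{9}$$
Solving this quadratic inequality shows that, for $r\ge0$,
$$B_J\le r(r+2)L^2\|h_J\|^2\quad\Longrightarrow\quad D_J\le(r+2)L\|h_J\|. \tag{10}$$

Call $(a2^\ell,(a+1)2^\ell]$, for an integer $a\ge0$, a *block of level $\ell$*. We claim that every such block satisfies
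$$B_J\le\ell(\ell+1)L^2\|h_J\|^2,\qquad D_J\le(\ell+2)L\|h_J\|. \tag{11}$$
The second bound follows from the first by (10). At level 0 we have $B_J=0$. Now split a block of level $\ell+1$ into halves $J_1=(j,i]$ and $J_2=(i,k]$. Then
$$\begin{aligned}
B_J&=B_{J_1}+B_{J_2}+2\langle h_{J_1},\pi^i-\pi^k\rangle\\
&\le\ell(\ell+1)L^2\|h_J\|^2+2(\ell+2)L^2\|h_{J_1}\|\|h_{J_2}\|\\
&\le(\ell+1)(\ell+2)L^2\|h_J\|^2 .
\end{aligned}$$
This proves (11).

The loads $y^k$ and $y^T$ agree through slot $k$. Hence $\pi_n^k=\pi_n^T$ whenever $k\ge t_n+W-1$. If $W=1$, this gives $B_{[T]}=0$, and we set $r=0$.

If $W\ge2$, let $J_1,J_2,\dots$ be the consecutive blocks of level $m\ge1$, with right endpoints $k_1,k_2,\dots$. For $t_n\in J_a$ we have $\pi_n^T=\pi_n^{k_{a+1}}$. By (6), (11) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
B_{[T]}&=\sum_aB_{J_a}+2\sum_a\langle h_{J_a},\pi^{k_a}-\pi^{k_{a+1}}\rangle\\
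&\le\big(m(m+1)+2(m+2)\big)L^2\|h\|^2\\
&\le(m+1)(m+3)L^2\|h\|^2 .
\end{aligned}$$
Here we set $r=m+1$. In both cases (10) gives $D_{[T]}\le(r+2)L\|h\|$, which is (2).

For (3), let $\tilde y=d(\tilde u,w')$. It has the same total energy as $y^T$. Use Lemma 2 at $j=0$, the right side of (8), and then (9):
$$\begin{aligned}
T\,\mathbb E[V(w')-\tilde V]&=\|y^T\|^2-\|\tilde y\|^2\le2\langle h,\hat\pi-\pi^0\rangle\\
&\le\big(r(r+2)+2(r+2)\big)L^2\|h\|^2=(r+2)^2L^2\|h\|^2 .\qquad∎
\end{aligned}$$

### C. Proofs of Theorems 2 and 5

We use the sequential coupling of [12], [13]. Let $\kappa:=\mathrm{KL}(Q\|P)<\infty$. Generate the pairs $(w_n,w'_n)$ in order, and let $\mathcal H_n$ be generated by the first $n$ pairs. Given $\mathcal H_{n-1}$, draw $(w_n,w_n')$ from a coupling of $P_n$ and $Q_n:=Q(\cdot\mid w'_1,\dots,w'_{n-1})$.

Let $\mathcal G_t$ be generated by the pairs with $t_n\le t$. Then $w\sim P$, $w'\sim Q$, and $w(t)$ is independent of $\mathcal G_{t-1}$. By the chain rule,
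$$\sum_n\mathbb E\,\mathrm{KL}(Q_n\|P_n)=\kappa. \tag{12}$$
Use the quantile coupling at every step. It attains $\mathcal W_2$, so $\mathrm T_2(c)$ and (12) give an adapted perturbation with
$$\|w'-w\|^2\le2c\kappa. \tag{13}$$

*Proof of Theorem 2.* Let $\nu$ be the law of $d(w)$, and suppose $\mathrm{KL}(\nu'\|\nu)<\infty$. Define $dQ/dP:=(d\nu'/d\nu)(d(w))$. Then $\kappa=\mathrm{KL}(\nu'\|\nu)$ and $d(w')\sim\nu'$. By (2) and (13), $\mathcal W_2^2(\nu',\nu)\le2c\Lambda^2\kappa$.

For the tail bound, let $\nu'$ be $\nu$ conditioned on $A=\{\Phi-\mathbb E\Phi\ge x\}$, assuming $\nu(A)>0$. Then
$$x\le\mathcal W_2(\nu',\nu)\le\sqrt{2c\Lambda^2\ln(1/\nu(A))}.\qquad∎$$

*Proof of Theorem 5.* Put $X:=(V-\tilde V)/R$. A real-time controller applied to $w'$ is a rival. Hence (3) and (13) give
$$\mathbb E_QX\le\mathrm{KL}(Q\|P) \tag{14}$$
whenever the right side is finite.

For large $M$, take $dQ/dP=e^X\mathbf 1_{\{X\le M\}}/Z_M$, where $Z_M$ is the normalizing constant. Then $\mathrm{KL}(Q\|P)=\mathbb E_QX-\ln Z_M$, so $Z_M\le1$. Letting $M\to\infty$ gives $\mathbb Ee^X\le1$.

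Markov's inequality gives the tail bound, and a union bound gives the quantile bound. The CVaR bound follows from (14), since $dQ/dP\le1/(1-\eta)$ implies $\mathrm{KL}(Q\|P)\le\ln\frac1{1-\eta}$. ∎

### D. Proofs of Theorems 3 and 4

Take $\Gamma=\Pi$. Bounded errors need not satisfy (13), so we replace $h$ by two of its conditional means. The following lemma permits this.

**Lemma 3.** *If $j\le t_n$, then $\pi_n^j$ is almost surely a function of $w^j_{\le t_n}$.*

*Proof.* Let $t=t_n$ and $\xi=w_{>t}$, which is independent of $\mathcal G_t$. We have $y^j=Y(w^j_{\le t},\xi)$ for a Borel map $Y$ of linear growth. Define
$$F(z):=\inf_a\mathbb E[Y(z,\xi)\cdot a(\xi)],$$
where $a$ ranges over the causal Borel maps into $U_n$. A countable $L^2$-dense family of such maps gives the same infimum. Thus $F$ is Borel and $\pi^j_n\le F(w^j_{\le t})$.

Conversely, given $v\in\mathcal U_n$, let $\bar v:=\mathbb E[v\mid\mathcal G_t,\xi]$. It lies in $U_n$ by convexity, and $\mathbb E[y^j\cdot v\mid\mathcal G_t]=\mathbb E[y^j\cdot\bar v\mid\mathcal G_t]$. Since $w_{>\tau}$ is independent of $\mathcal G_\tau$, the entry $\bar v(\tau)$ does not depend on $w_{>\tau}$. Conditionally on $\mathcal G_t$, the process $\bar v$ is therefore one of the maps $a$. Hence $\mathbb E[y^j\cdot v\mid\mathcal G_t]\ge F(w^j_{\le t})$. ∎

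*Step 1: the coupling.* Use the construction of Appendix C with a maximal coupling at every step. Define
$$\alpha_n:=\mathbb E[h_n\mid\mathcal H_{n-1},w_n'],\qquad\beta_n:=\mathbb E[h_n\mid\mathcal H_{n-1},w_n].$$
With $g=dQ_n/dP_n$, we have $|\alpha_n|\le2\epsilon(1-1/g(w_n'))_+$ and $|\beta_n|\le2\epsilon(1-g(w_n))_+$. Taylor's theorem gives $g\ln g-g+1\ge(g-1)^2/(2\max(g,1))$. Thus, as in [12], [14],
$$\mathbb E[\alpha_n^2+\beta_n^2\mid\mathcal H_{n-1}]\le4\epsilon^2\int\frac{(g-1)^2}{\max(g,1)}\,dP_n\le8\epsilon^2\,\mathrm{KL}(Q_n\|P_n).$$
Put $\gamma:=4\epsilon\sqrt\kappa$. By (12),
$$\|\alpha\|,\|\beta\|\le\gamma/\sqrt2,\qquad\|\alpha\|+\|\beta\|\le\gamma. \tag{15}$$

Given $\mathcal H_n$, the law of the later coordinates of $w'$ depends only on $w'_1,\dots,w'_n$. The later coordinates of $w$ are independent of $\mathcal H_n$. Hence $\alpha_n=\mathbb E[h_n\mid\mathcal H_{n-1},w']$ and $\beta_n=\mathbb E[h_n\mid\mathcal H_{n-1},w]$. By Lemma 3, for $J=(j,k]$,
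$$\langle h_J,\hat\pi\rangle=\langle\alpha_J,\hat\pi\rangle,\qquad\langle h_J,\pi^j\rangle=\langle\beta_J,\pi^j\rangle. \tag{16}$$

*Step 2: prices after the window.* Suppose $k\ge t_n+W-1$. On the window of source $n$, every entry of $y^k-y^T$ equals $T^{-1}\sum_{l:t_l>k}s_lh_l$. Therefore
$$\pi_n^k-\pi^T_n=\frac{s_n}T\,\mathbb E\Big[\sum_{l:\,t_l>k}s_l\beta_l\,\Big|\,\mathcal G_{t_n}\Big].$$
The vector $s=[u_1\cdots u_N]^\top\mathbf 1$ satisfies $|s|^2\le L^2T$. So, for any deterministic indices $k(n)\ge t_n+W-1$,
$$\big\|(\pi_n^{k(n)})_n\big\|\le\|\pi^T\|+\frac{|s|^2}{T}\|\beta\|\le L\|y^T\|+L^2\gamma. \tag{17}$$

*Step 3: prices at arrival.* Define
$$S^2:=\max_{0\le\ell\le m}\ \sum_{J\text{ of level }\ell}D_J^2,\qquad X:=L\|y^T\|+L^2\gamma+(m+2)LS .$$
Let $(j_\ell(n),k_\ell(n)]$ be the block of level $\ell$ containing $t_n$. Consider the $m+1$ steps
$$t_n=k_0(n)\to k_1(n)\to\dots\to k_m(n)\to k_m(n)+2^m .$$
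In the step that starts at $k_\ell(n)$, the index either stays fixed or crosses one block of level $\ell$. Group the sources by the block crossed and apply (6). This shows that each step changes the price vector by at most $LS$ in norm. The same holds for the step from $j_\ell(n)$ to $k_\ell(n)$.

By (17), $\hat\pi$ and all the vectors $(\pi_n^{j_\ell(n)})_n$ with $\ell\le m$ therefore have norm at most $X$.

Now sum (8) over the blocks of one level, using (15) and (16). This gives $S^2\le2\gamma X$, and so
$$(m+2)LS\le X/2+(m+2)^2L^2\gamma.$$
Substituting into the definition of $X$ yields
$$\|\hat\pi\|\le X\le2L\|y^T\|+2\Lambda^2\gamma. \tag{18}$$

*Step 4: the mean under $Q$.* Let $\Delta:=\|y^T\|^2-\|y^0\|^2=T(\mathbb E_QV-\mathbb EV)$. By (8), (15), (16) and (18),
$$\Delta\le2\|\alpha\|\|\hat\pi\|\le2\sqrt2\,\gamma L\|y^T\|+2\sqrt2\,\Lambda^2\gamma^2 .$$
If $\Delta\ge0$, then $\|y^T\|\le\|y^0\|+\sqrt\Delta$ and $2\sqrt2\,\gamma L\sqrt\Delta\le\Delta/4+8\gamma^2L^2$. Since $\Lambda\ge3L$, it follows that
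$$\Delta\le4\gamma L\|y^0\|+5\Lambda^2\gamma^2,$$
which is also true when $\Delta<0$. In the other direction, (8) and (16) give $-\Delta\le2\|\beta\|L\|y^0\|$. As $\|y^0\|^2=T\,\mathbb EV$, we obtain
$$-\epsilon L\sqrt{\frac{32\kappa\,\mathbb EV}T}\ \le\ \mathbb E_QV-\mathbb EV\ \le\ 16\epsilon L\sqrt{\frac{\kappa\,\mathbb EV}T}+\frac{80\epsilon^2\Lambda^2\kappa}T. \tag{19}$$

*Proof of Theorem 3.* Let $A$ be either event in the theorem, and suppose $P(A)>0$. Take $Q=P(\cdot\mid A)$, so that $\kappa=\ln(1/P(A))$. Then (19) forces $\kappa\ge x$. ∎

*Proof of Theorem 4.* The variable $V$ is bounded, so we may take $dQ/dP=1-\theta(V-\mathbb EV)$ for small $\theta>0$. Then $\mathbb EV-\mathbb E_QV=\theta\operatorname{var}(V)$ and $\kappa=\frac12\theta^2\operatorname{var}(V)+O(\theta^3)$. Substitute into the left side of (19), square, and let $\theta\to0$. ∎

### E. Proof of Proposition 3

Let $T=2q$ and $\bar b=0$. The sources are baseload errors $e(1),\dots,e(T)$, uniform on $[-1,1]$. Let $b$ be the resulting baseload. The filter comes from Fejér's classical trigonometric polynomial: $f(q+k)=1/k$ for $0<|k|<q$, and $f=0$ otherwise. Then
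$$L\le\sup_\theta\Big|2\sum_{k=1}^{q-1}\frac{\sin k\theta}k\Big|,$$
and these sums are bounded uniformly in $q$.

For each $t\le q$, a known load draws $M+x_t$ in slot $t$ and $M-x_t$ in slot $t+q$, subject to $|x_t|\le M$. The errors are bounded, so we can take $M$ large enough that this limit never binds below.

The problem separates over these pairs of slots, and Algorithm 1 chooses
$$x_t=\tfrac12\big(\mathbb E[b(t+q)\mid e_{\le t}]-b(t)\big).$$
Hence
$$d(t+q)-d(t)=b(t+q)-\mathbb E[b(t+q)\mid e_{\le t}]=-\sum_{k=1}^{q-1}\frac{e(t+k)}k .$$

Let $Z:=q^{-1/2}\sum_{t\le q}(d(t+q)-d(t))$ and $v^2:=\operatorname{var}(Z)$. For $\tau\le q$, the coefficient of $e(\tau)$ in $Z$ has magnitude $q^{-1/2}\sum_{k<\tau}1/k\ge q^{-1/2}\ln\tau$. Keeping the terms with $q/2\le\tau\le q$ gives
$$v^2\ge\tfrac16\ln^2(T/4).$$
The variable $Z$ is symmetric and $\mathbb EZ^4\le3v^4$. By the Paley–Zygmund inequality, $\mathbb P(Z\ge v/2)\ge3/32$. The first claim follows with the 1-Lipschitz statistic $\Phi=Z/\sqrt2$.

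For the second claim, use the controller that adds $v/(4\sqrt q)$ to every $x_t$. Then
$$T(V-\tilde V)=vZ/2-v^2/8,$$
which is at least $v^2/8$ when $Z\ge v/2$. ∎

### F. Proof of Theorem 6

Divide $\varphi$ by $\mu$, so that $\mu=1$. Define $h$, $w^k$ and $u^k$ as in Appendix B, and put $C_j(v):=\mathbb E\varphi(v,w^j)$. The proof of Lemma 1 applies to $\varphi$. Together with strong convexity, it gives
$$C_j(\tilde u)\ge C_j(u^j)+\tfrac12\|\tilde u-u^j\|^2 \tag{20}$$
for every rival that agrees with $u^j$ before slot $j$.

For $J=(j,k]$, let $G_J:=2\big(C_j(u^k)-C_j(u^j)\big)$. By (20), $\|u^k-u^j\|^2\le G_J$.

For a single slot $J=\{k\}$, write $D=\|u^k-u^{k-1}\|$. Apply (5), and then (20) at index $k$:
$$G_J\le2\big(C_k(u^k)-C_k(u^{k-1})\big)+2L\|h_J\|D\le-D^2+2L\|h_J\|D\le L^2\|h_J\|^2 .$$
If $J$ is split into $J_1=(j,i]$ and $J_2=(i,k]$, then (5) gives
$$G_J=G_{J_1}+2\big(C_j(u^k)-C_j(u^i)\big)\le G_{J_1}+G_{J_2}+2L\|h_{J_1}\|\sqrt{G_{J_2}} .$$
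Suppose $G_{J_a}\le\lambda^2L^2\|h_{J_a}\|^2$ for $a=1,2$. Then
$$G_J\le(\lambda^2+\lambda)L^2\|h_J\|^2\le(\lambda+\tfrac12)^2L^2\|h_J\|^2.$$
By induction over levels, with $\lambda:=1+\frac12\lceil\log_2T\rceil$,
$$\|u^T-u^0\|^2\le G_{[T]}\le\lambda^2L^2\|h\|^2 .$$
This proves the first bound.

For a rival $\tilde u$, put $\rho:=\|\tilde u-u^0\|$. By (5) and (20),
$$\begin{aligned}
C_T(u^T)-C_T(\tilde u)&\le C_0(u^T)-C_0(\tilde u)+L\|h\|\,\|u^T-\tilde u\|\\
&\le\tfrac12\lambda^2L^2\|h\|^2-\tfrac12\rho^2+L\|h\|\big(\lambda L\|h\|+\rho\big)\\
&\le\tfrac12(\lambda+1)^2L^2\|h\|^2 .
\end{aligned}$$
This is the second bound, since $\Lambda_*=(\lambda+1)L$. The two distributional statements follow from these bounds and (13), by the arguments of Appendix C. ∎
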